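# Convex Cells Force the Regime Change in Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laska and Baraniuk observed that a compressive sensing system with a fixed bit-budget should take many coarse measurements of a noisy signal and few fine measurements of a clean one. We ask whether a better architecture could escape this tradeoff. We prove that it cannot, as long as its quantization cells are convex and it is designed without knowledge of the sparsity basis. This class contains every sensing matrix combined with monotone scalar, sigma-delta, adaptive or nearest-neighbor vector quantization. We determine the optimal error over the class, including its leading constant, and find the boundary between the two regimes in closed form. The boundary starts at an input signal-to-noise ratio of exactly 0 dB and rises with the budget. The proof also solves the Gaussian Wyner–Ziv problem for quantizers with convex cells. In that problem, the cells of every asymptotically optimal quantizer exhibit a definite number of measurements and a single bit-depth, although neither is assumed.

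## 1 Introduction

A compressive sensing (CS) device acquires a $K$-sparse signal $x\in\mathbb R^N$, corrupted by white noise $n$ of variance $\sigma_n^2$, as
$$
y=\mathcal Q_B(\Phi(x+n)),\qquad \mathfrak B=MB. \tag{1}
$$
Here $\Phi$ has $M$ rows, $\mathcal Q_B$ spends $B$ bits on each measurement, and $\mathfrak B$ is the bit-budget. Laska and Baraniuk [1] identified two ways of spending the budget. At high input signal-to-noise ratio (ISNR) one should reduce $M$, which they call *measurement compression* (MC). At low ISNR one should reduce $B$, which they call *quantization compression* (QC). Their evidence is an upper bound for one decoder, together with simulations.

A short heuristic explains the effect. Let $\rho$ denote the ISNR. Undersampling multiplies the noise by $N/M$. An ideal $B$-bit quantizer adds noise equal to $1/(4^B-1)$ times its input power. This suggests a mean squared error (MSE) of
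$$
K\sigma_n^2\cdot\frac NM\left(1+\frac{1+\rho}{4^B-1}\right). \tag{2}
$$
Put $\beta=\mathfrak B/N$. Minimizing (2) over $M\le N$ gives $K\sigma_n^2\Lambda(\beta,\rho)$, where
$$
\Lambda(\beta,\rho):=\min_{B\ge\beta}\ \frac B\beta\left(1+\frac{1+\rho}{4^B-1}\right). \tag{3}
$$

This calculation assumes a great deal. A designer could oversample, correlate the rows, shape the quantization noise, or choose each row after seeing the earlier bits. The decoder could exploit the exact geometry of the cells. For such systems (2) has no justification, and $M$ and $B$ need not even be defined. It is suggested in [1] that the two regimes persist for other quantizers, both sigma-delta and non-monotonic. We therefore ask: *which property of an acquisition system causes the regime change?*

Our answer is convexity of the quantization cells. We show the following.

- Among all encoders with convex cells that do not know the sparsity basis, the optimal MSE is asymptotically $K\sigma_n^2\Lambda(\beta,\rho)$ (Theorem 1). This gives an explicit boundary between the regimes.
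- Every encoder with convex cells has an error curve that is concave in the noise level. Each tangent line has the form (2), for an effective $M$ and $B$ that respect the budget (Theorem 2).
- Near-optimal encoders have cells that are thin, with a common variance, in $M$ directions and have full variance in the others (Theorem 3).
- If the ISNR is only known to be at most $R$, the error curve must lose a factor $(1+o(1))\ln\ln R$, and this is attainable (Theorem 4).

Section 2 gives the model and reviews earlier work. Section 3 states the main results, and Section 4 evaluates them and treats unknown ISNR. Section 5 discusses their scope. The proofs are in the appendices.

## 2 Background

### 2.1 Convex encoders

An *encoder* is a map $\mathcal Q$ from $\mathbb R^N$ to a finite alphabet $\mathfrak A$. It meets the budget if $|\mathfrak A|\le2^{\mathfrak B}$. It is *convex* if every cell $C_y=\mathcal Q^{-1}(y)$ is convex. In the CS problem the encoder may depend on a random seed, independent of the signal and noise and known to the decoder. We then require convexity for each seed.

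Any system whose successive outputs are monotone quantizations of affine functions of the input is convex. This holds even if each function and quantizer depends on the earlier outputs, because fixing all outputs imposes only linear inequalities on the input. The class thus contains (1) with monotone $\mathcal Q_B$, for any $\Phi$ and including $B=1$ and $M>N$. It contains dithered, sigma-delta and adaptive systems. It also contains any linear map followed by nearest-neighbor quantization. The non-monotonic quantizers of [2] are not convex.

We use the signal model of [1] in an arbitrary orthonormal basis $\Psi$. Let $x=\Psi s$, where $s$ has a uniformly random support $\Omega$ of size $K$ and independent $\mathcal N(0,\sigma_x^2)$ entries on it. Let $n\sim\mathcal N(0,\sigma_n^2I)$ be independent of $s$, and set
$$
y=\mathcal Q(x+n),\qquad \rho=\frac{K\sigma_x^2}{N\sigma_n^2}.
$$
CS hardware is meant to be universal, so only the decoder may depend on $\Psi$. We study
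$$
\mathrm{MSE}^*:=\inf_{\mathcal Q}\ \sup_\Psi\ \inf_{\hat x}\ \mathbb E\|x-\hat x\|^2,
$$
where $\mathcal Q$ ranges over convex encoders that meet the budget. For an i.i.d. Gaussian $\Phi$ and a quantizer chosen independently of $\Phi$, the error does not depend on $\Psi$. Our lower bound then holds in the canonical basis too.

### 2.2 Toolkit

We use three classical facts.

**(F1)** [3] Let $v$ have the law $\mathcal N(x,tI)$ conditioned on a convex set of positive volume. Then $\operatorname{Var}f(v)\le t\,\mathbb E\|\nabla f(v)\|^2$ for smooth $f$. In particular $\operatorname{Cov}(v)\preceq tI$, and the central moments of each order are bounded independently of $x$.

**(F2)** [4] For fixed $B>0$ there are $2^{MB(1+o(1))}$ unit vectors in $\mathbb R^M$ such that every unit vector has inner product at least $\sqrt{1-4^{-B}}$ with one of them.

**(F3)** [5] For fixed $B>0$ there are nearest-neighbor quantizers with at most $2^{MB}$ points whose MSE per coordinate on $\mathcal N(0,I_M)$ tends to $4^{-B}$.

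### 2.3 Earlier work

Noise folding is analyzed in [6, 7]. Slawski and Li [8] give a precise comparison of bit-depths for Gaussian matrices, scalar quantizers and a linear estimator. Error rates for particular architectures are surveyed in [9]; see also [10]. Kipnis and Reeves [11] show that random spherical codes act like the additive noise in (2), and Zhu and Lafferty [12] use such codes for quantized minimax estimation. Our upper bound follows their approach. The main new contribution is the matching converse over all convex encoders.

That converse reduces to source coding with decoder side information [13]. Convex cells are known to be suboptimal there in general [14]. The curve in Corollary 1 appears as an achievable bound in Weissman and El Gamal's work on causal side information [15]. We know of no earlier matching converse for convex cells.

The closest analytic result is Toscani's theorem [16] that the reciprocal Fisher information of a log-concave density is concave along the heat flow. The concavity in Theorem 2 is a counterpart for partitions of Gaussian space. Its area identity is a form of the I-MMSE relation [17]. The Hessian identities and the third-moment estimate in our proofs are familiar from stochastic localization [18, 19].

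## 3 Analysis of Convex Encoders with Signal Noise

### 3.1 The optimal error

The following theorem is proved in Appendix B.

**Theorem 1.** *(a) Let $3\le K<N$ and $\beta,\rho>0$, and put $\theta_K=\frac K{K-2}+\frac1{\sqrt{2K}}$. Then*
$$
\mathrm{MSE}^*\ \ge\ (K-2)\left(\frac{\theta_K}{\sigma_n^2\,\Lambda(\beta,\rho)}+\frac1{\sigma_x^2}\right)^{-1}.
$$
*This holds even if an oracle gives $\Omega$ to the decoder.*

*(b) Fix $\rho>0$ and let $N\to\infty$ with $\ln N=o(K)$, $K\ln^3N=o(\mathfrak B)$ and $\mathfrak B=O(N)$. Then, with or without the oracle,*
$$
\mathrm{MSE}^*=(1+o(1))\,K\sigma_n^2\,\Lambda(\beta,\rho).
$$

Part (b) allows $\beta\to0$, so it covers strongly compressive systems.

The minimization in (3) can be carried out explicitly. With $r=B\ln4$, the objective is proportional to $r+(1+\rho)\,r/(e^r-1)$. The function $r/(e^r-1)=\frac r2\coth\frac r2-\frac r2$ is strictly convex, and its derivative increases from $-1/2$ to $0$. That derivative equals $-1/(1+\rho_c(B))$, where
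$$
\rho_c(B):=\frac{(4^B-1)^2}{4^BB\ln4-4^B+1}-1. \tag{4}
$$
Hence $\rho_c$ increases from $1$ to $\infty$, and (3) has a unique minimizer $B^*$. Writing $M^*=\mathfrak B/B^*$, we obtain the two regimes.

- **QC regime, $\rho\le\rho_c(\beta)$.** Here $B^*=\beta$ and $M^*=N$. The quantizer does all of the compression.
- **MC regime, $\rho>\rho_c(\beta)$.** Here $B^*=\rho_c^{-1}(\rho)$ and $M^*<N$. The bit-depth depends only on the ISNR, and extra budget buys extra measurements.

In particular, at or below 0 dB the system is in the QC regime however small the budget is.

### 3.2 The error curve

The lower bound rests on a Gaussian problem. For $t\in(0,1)$ take independent $x\sim\mathcal N(0,(1-t)I)$ and $n\sim\mathcal N(0,tI)$. Put $v=x+n$ and $y=\mathcal Q(v)$, with $\mathcal Q$ deterministic. The ISNR is $\rho=(1-t)/t$. Since $v$ is standard Gaussian for every $t$, the entropy $H(y)$, in bits, does not depend on $t$.

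Let $p_y(x,t)=\mathbb P(x+n\in C_y\mid x)$. The Fisher information matrix for $x$ is $J=\sum_y\nabla p_y\nabla p_y^T/p_y$. Define the *error curve*
$$
\mathcal E(t):=\frac N{\mathbb E\operatorname{tr}J(x,t)}.
$$
This is the effective noise variance per coordinate after encoding. Without quantization it would equal $t$. The next theorem and its corollary are proved in Appendix A.

**Theorem 2.** *Let $\mathcal Q$ be a convex encoder on $\mathbb R^N$ with $H(y)>0$. Then $\mathcal E$ is concave, $\mathcal E'\ge1$, and*
$$
\int_0^1\frac{dt}{\mathcal E(t)}=\frac{\ln4}N\,H(y). \tag{5}
$$
*Every tangent line to $\mathcal E$ has the form*
$$
t\mapsto\frac NM\left(t+\frac1{4^B-1}\right) \tag{6}
$$
*for real numbers $0<M\le N$ and $B>0$ with $MB\le H(y)$. Consequently, if $H(y)\le\beta N$, then*
$$
\mathcal E(t)\ge t\,\Lambda(\beta,\rho)\qquad\text{for all }t\in(0,1). \tag{7}
$$

The line (6) is the heuristic (2), per coefficient and at unit input power. Its slope is the noise folding factor, and its intercept is the quantization noise. The theorem holds in every dimension. Since it involves only $H(y)$, entropy coding does not evade it.

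The same curve governs the problem of estimating $v$ from $y$ when the decoder also knows $x$.

**Corollary 1.** *Fix $\beta>0$ and $t\in(0,1)$. The infimum of $\frac1N\mathbb E\|v-\mathbb E[v\mid x,y]\|^2$, over all $N$ and all convex encoders with at most $2^{\beta N}$ cells, equals $t(1-1/\Lambda(\beta,\rho))$. As a function of $\beta$, this is the lower convex envelope of $1/(4^\beta+\rho)$.*

Without convexity the infimum is the Wyner–Ziv distortion $t4^{-\beta}$ [13]. It corresponds to $\mathcal E(t)/t=1/(1-4^{-\beta})$, which does not depend on the ISNR. So in the Gaussian problem, dropping convexity removes the regime change.

### 3.3 The shape of optimal cells

Theorem 2 leaves open whether a quite different geometry could tie with "take $M^*$ measurements and quantize them." At the level of cell covariances it cannot. The proof is in Appendix C.

**Theorem 3.** *Fix $\beta,\rho>0$ and let $t_0=1/(1+\rho)$. Let $\mathcal Q_N$ be convex encoders on $\mathbb R^N$ with $H(y)\le\beta N$ and $\mathcal E_N(t_0)\to t_0\Lambda(\beta,\rho)$. Then a uniformly chosen eigenvalue of the random matrix $\operatorname{Cov}(v\mid y)$ converges in law to*
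$$
\frac\beta{B^*}\,\delta_{4^{-B^*}}+\left(1-\frac\beta{B^*}\right)\delta_1 .
$$

In the MC regime, then, a typical cell must retain essentially the prior variance in $N-M^*+o(N)$ directions. These directions may depend on the cell.

## 4 Consequences for Design

### 4.1 The transition as a function of $\mathfrak B$

The table evaluates (4), next to the transitions reported in [1].

| $\mathfrak B/N$ | $\to0$ | $1/2$ | $1$ | $2$ | $5$ |
|---|---|---|---|---|---|
| $\rho_c$ (dB) | 0 | 2.0 | 4.0 | 8.2 | 22.3 |
| Simulated in [1] (dB) | – | – | 19 | 23 | 38 |

The simulations compare particular scalar quantizers and decoders at $K=10$, so the two rows measure different things. They rise by similar amounts, but our theory does not account for the offset.

### 4.2 The bit-depth as a function of ISNR

At 5, 10, 20 and 35 dB, the MC bit-depth $\rho_c^{-1}(\rho)$ is about 1.2, 2.4, 4.5 and 7.4. For fixed $\beta$ and $\rho\to\infty$, (4) gives
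$$
B^*=\tfrac12\log_2(\rho\ln\rho)+o(1),\qquad \Lambda(\beta,\rho)\sim\frac{\log_2\rho}{2\beta}.
$$
The cost of convexity is therefore unbounded. At $\beta=1$ and 35 dB we have $\Lambda\approx8.2$, against the Wyner–Ziv factor $4/3$.

### 4.3 Unknown ISNR

Suppose that the designer knows only that $\rho\le R$. Any single choice of $(M,B)$ in (2) loses at least a factor of order $\ln R$ somewhere in this range. Mixing bit-depths does much better, and the area identity (5) determines how much. The proof is in Appendix D.

**Theorem 4.** *Fix $\beta>0$. As $R\to\infty$,*
$$
\inf_{N,\mathcal Q}\ \sup_{0<\rho\le R}\ \frac{\mathcal E(t)}{t\,\Lambda(\beta,\rho)}=(1+o(1))\ln\ln R,
$$
*where $t=1/(1+\rho)$ and $\mathcal Q$ ranges over convex encoders with at most $2^{\beta N}$ cells.*

The construction divides almost all of the budget equally among bit-depths in geometric progression.

## 5 Discussion

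The two regimes of [1] belong to the whole class of universal encoders with convex cells. With signal noise and a fixed budget, oversampling, feedback and adaptivity cannot improve the leading term obtained from a random projection and a good vector quantizer. To do better, a system must either use the sparsity basis when encoding or use non-convex cells.

The results have some limits. Scalar quantizers obey the lower bound, but we attain it with a vector quantizer whose search is not efficient. The noise is assumed Gaussian. Theorems 3 and 4 are stated for the Gaussian problem of Section 3.2. It remains open how the optimum moves toward the Wyner–Ziv value when each cell may be a union of $2^{\kappa N}$ convex pieces.

## Appendix A: Proof of Theorem 2 and Corollary 1

Discard the cells of zero volume. Put $U=-\ln p_y(x,t)$ and $A=\nabla^2U$, with derivatives taken in $x$. Define
$$
m_k(t)=\tfrac1N\,\mathbb E\operatorname{tr}A^k,\qquad 0<t\le1,
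$$
where the expectation is over $(x,y)$, and $x=0$ when $t=1$. Write $\|\nabla A\|^2=\sum_j\|\partial_jA\|_F^2$.

**Lemma 1.** *We have $0\preceq A\preceq I/t$ and $m_1=1/\mathcal E$. The $m_k$ are continuous on $(0,1]$, and on $(0,1)$,*
$$
\frac d{dt}\mathbb EU=\frac N2m_1,\qquad m_1'=-m_2,\qquad m_2'=-2m_3-\frac1N\mathbb E\|\nabla A\|^2,
$$
$$
m_3'=-3m_4-\frac3N\sum_j\mathbb E\operatorname{tr}\big(A(\partial_jA)^2\big).
$$

*Proof.* Given $(x,y)$, the vector $v$ is $\mathcal N(x,tI)$ conditioned on $C_y$. Differentiating
$$
p_y=(2\pi t)^{-N/2}e^{-\|x\|^2/2t}\int_{C_y}e^{\langle x,v\rangle/t-\|v\|^2/2t}\,dv
$$
gives
$$
A=\frac It-\frac{\operatorname{Cov}(v\mid x,y)}{t^2}. \tag{8}
$$
By (F1), $0\preceq A\preceq I/t$.

For $k\ge3$, the $k$th derivative of $U$ is $-t^{-k}$ times the $k$th conditional cumulant of $v$. By (F1) it is bounded in $x$. Hence $U$ and its derivatives grow at most polynomially, locally uniformly in $t>0$. This gives the continuity and justifies the differentiations and integrations by parts below.

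We have $\nabla^2p_y=p_y(\nabla U\nabla U^T-A)$ and $\sum_yp_y=1$. Therefore $J=\sum_yp_yA$, and
$$
\mathbb E\|\nabla U\|^2=\mathbb E\operatorname{tr}J=Nm_1 .
$$

Let $\gamma$ be the density of $x$. Then $\partial_t\gamma=-\frac12\Delta\gamma$ and $\partial_tp_y=\frac12\Delta p_y$. Let $\psi$ be a polynomial in $U$ and its derivatives. Differentiating $\mathbb E\psi=\sum_y\int\gamma\,p_y\psi\,dx$ and integrating by parts gives
$$
\frac d{dt}\mathbb E\psi=\mathbb E\,\mathcal L\psi,\qquad \mathcal L:=\partial_t-\tfrac12\Delta+\nabla U\cdot\nabla .
$$
The heat equation reads $\partial_tU=\frac12\Delta U-\frac12\|\nabla U\|^2$. Hence $\mathcal LU=\frac12\|\nabla U\|^2$. Differentiating the equation twice in $x$ gives $\mathcal LA=-A^2$. The four identities now follow from the product rule
$$
\mathcal L(\psi_1\psi_2)=\psi_1\mathcal L\psi_2+\psi_2\mathcal L\psi_1-\nabla\psi_1\cdot\nabla\psi_2 .\qquad\square
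$$

*Proof of Theorem 2.* Since $H(y)>0$, some $p_y$ is nonconstant, so $m_1>0$. Cauchy–Schwarz gives $m_1^2\le m_2$. Because $A\succeq0$, it also gives $m_2^2\le m_1m_3$; this is the essential use of convexity. By Lemma 1,
$$
\mathcal E'=\frac{m_2}{m_1^2}\ge1,\qquad
\mathcal E''=\frac{m_1m_2'+2m_2^2}{m_1^3}\le\frac{2(m_2^2-m_1m_3)}{m_1^3}\le0 .
$$

Next, $\mathbb EU=\int\gamma\sum_y(-p_y\ln p_y)\,dx$, and the sum is at most $\ln|\mathfrak A|$. As $t\to0$ the sum tends to zero in the interior of every cell, hence almost everywhere. So $\mathbb EU\to0$. As $t\to1$ we have $\mathbb EU\to H(y)\ln2$. Integrating the first identity of Lemma 1 proves (5).

Write the tangent at $t_0$ as $(t+q)/\alpha$, where $\alpha=1/\mathcal E'(t_0)\in(0,1]$. By concavity, $0<\mathcal E(t)\le(t+q)/\alpha$ on $(0,1)$. Thus $q\ge0$, and (5) gives
$$
\frac{\ln4}NH(y)\ \ge\ \int_0^1\frac{\alpha\,dt}{t+q}.
$$
This forces $q>0$, and the integral equals $\alpha\ln(1+1/q)$. Set $M=\alpha N$ and define $B$ by $q=1/(4^B-1)$. We obtain (6) with $MB\le H(y)$.

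Finally, if $H(y)\le\beta N$, then $B\le B':=\beta/\alpha$ and $B'\ge\beta$. With $\rho=1/t_0-1$,
$$
\frac{\mathcal E(t_0)}{t_0}\ \ge\ \frac{B'}\beta\left(1+\frac{1+\rho}{4^{B'}-1}\right)\ \ge\ \Lambda(\beta,\rho). \tag{9}
$$
This proves (7). $\square$

We next construct encoders that meet the bound.

**Lemma 2.** *Fix finitely many $\alpha_i,B_i>0$ with $\sum\alpha_i\le1$. There are convex encoders using at most $N\sum\alpha_iB_i$ bits for which, as $N\to\infty$ and uniformly in $t$,*
$$
\frac1{\mathcal E(t)}\ \ge\ (1-o(1))\sum_i\frac{\alpha_i}{t+1/(4^{B_i}-1)} .
$$

*Proof.* Taking expected traces in (8) gives
$$
\tfrac1N\mathbb E\|v-\mathbb E[v\mid x,y]\|^2=t-t^2/\mathcal E(t). \tag{10}
$$
Apply (F3) at rate $B_i$ to disjoint blocks of $\lfloor\alpha_iN\rfloor$ coordinates. The resulting distortions $d_i$ tend to $4^{-B_i}$.

The vector $x/(1-t)$ equals $v$ plus noise of variance $1/\rho$ that is independent of $v$. On block $i$, a weighted average of this vector and the codeword has error $1/(d_i^{-1}+\rho)$ per coordinate. On the remaining coordinates, $x$ has error $t$. Now use (10) and the identity
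$$
t-\frac1{d^{-1}+\rho}=\frac{t^2}{t+d/(1-d)} .\qquad\square
$$

*Proof of Corollary 1.* The lower bound follows from (7) and (10). Lemma 2 attains it with the single block $(\alpha,B)=(\beta/B^*,B^*)$. Moreover,
$$
t\left(1-\frac1\Lambda\right)=\min_{0<\alpha\le1}\left[(1-\alpha)t+\frac\alpha{4^{\beta/\alpha}+\rho}\right].
$$
The function $1/(4^\beta+\rho)$ equals $t$ at $\beta=0$. It is concave while $4^\beta<\rho$ and convex afterwards. The minimum above is therefore its lower convex envelope. $\square$

## Appendix B: Proof of Theorem 1

### B.1 The lower bound

We use a van Trees argument [20] in the directions orthogonal to the signal. The worst basis is at least as bad as a Haar-distributed one, so draw $\Psi$ from the Haar measure. Condition on the encoder's seed and reveal $\Omega$ to the decoder. Then $x=Vu$, where $V=\Psi_\Omega$ is a uniformly random orthonormal $K$-frame known to the decoder and $u\sim\mathcal N(0,\sigma_x^2I_K)$. We may assume $\hat x=V\hat u$.

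In this subsection $p_y$ and $J$ refer to noise variance $\sigma_n^2$. Let $\pi$ be the density of $u$, and put $f_y(u)=\pi(u)p_y(Vu)$ and $T(u)=I-uu^T/\|u\|^2$. Taking divergences in $u$ row by row, and using $T\nabla\pi=0$, define
$$
W:=\frac{\operatorname{div}(f_yT)}{f_y}=TV^T\nabla\ln p_y(x)-(K-1)\frac u{\|u\|^2}.
$$
The matrix $T$ is bounded and its gradient is locally integrable. Integration by parts in $u$ therefore gives
$$
\mathbb E\langle\hat u-u,W\rangle=\mathbb E\operatorname{tr}T=K-1 .
$$

The two terms of $W$ are orthogonal. Given $x$, the matrix $VTV^T$ projects onto a uniformly random $(K-1)$-dimensional subspace of $x^\perp$. Its conditional mean is thus at most $\frac{K-1}{N-1}I$. Also $\mathbb E\|u\|^{-2}=1/((K-2)\sigma_x^2)$. Cauchy–Schwarz now yields
$$
\frac1{\mathbb E\|\hat x-x\|^2}\le\frac{\mathbb E\|W\|^2}{(K-1)^2}\le\frac{\mathbb E\operatorname{tr}J(x)}{(K-1)(N-1)}+\frac1{(K-2)\sigma_x^2}. \tag{11}
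$$

The vector $x$ is spherically symmetric with $\|x\|^2\sim\sigma_x^2\chi_K^2$. A $\chi^2_K$ variable is distributed as the product of independent $\chi_N^2$ and $\mathrm{Beta}(\frac K2,\frac{N-K}2)$ variables. Hence $x$ is distributed as $\sigma_n\sqrt{\rho Z}\,g$, where $g\sim\mathcal N(0,I_N)$ and $Z$ is $N/K$ times an independent such Beta variable. We have
$$
\mathbb EZ=1,\qquad \operatorname{Var}Z\le\frac2K,\qquad \mathbb EZ^{-1}\le\frac K{K-2}.
$$

Given $Z$, rescale the input to unit variance. This preserves convexity, the number of cells and the product $\sigma_n^2J$. So (7) gives
$$
\sigma_n^2\,\mathbb E[\operatorname{tr}J\mid Z]\le\frac N{\Lambda(\beta,\rho Z)}\le\frac{N\max(1,Z^{-1})}{\Lambda(\beta,\rho)}.
$$
(If only one cell has positive volume, then $J=0$ and this is trivial.) Since $\max(1,Z^{-1})\le Z^{-1}+(Z-1)_+$ and $\mathbb E(Z-1)_+\le\frac12\sqrt{\operatorname{Var}Z}$, we get
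$$
\mathbb E\operatorname{tr}J\le\frac{N\theta_K}{\sigma_n^2\Lambda}.
$$
Substitute this in (11) and use $N(K-2)\le(N-1)(K-1)$. This proves (a).

Under the hypotheses of (b), $\Lambda=O(1/\beta)$. So $\sigma_n^2\Lambda/\sigma_x^2=O(K/\mathfrak B)\to0$, and the lower bound in (b) follows.

### B.2 The upper bound

**Lemma 3.** *Fix $B,\rho>0$. Suppose $M\le N$, $\ln N=o(K)$ and $K\ln^3N=o(M)$. There is a convex encoder using $MB(1+o(1))$ bits whose MSE, for every $\Psi$ and without an oracle, is at most $1+o(1)$ times (2).*

*Proof.* Scale so that $\sigma_n=1$ and $\sigma_x^2=\rho N/K$. Constants may depend on $B$ and $\rho$.

*Encoder.* Let $\Phi$ be $\sqrt{N/M}$ times the first $M$ rows of a Haar orthogonal matrix, and let $\phi_j$ denote its columns. By invariance we may take $\Psi=I$. Rotate the codebook of (F2) by an independent Haar matrix. For $z=\Phi(s+n)$, send the codeword $c$ maximizing $\langle c,z\rangle$, with ties broken by index. Send also $\tau=\min(\lfloor\langle c,z\rangle\rfloor,N)$, at a cost of $\log_2(N+1)=o(M)$ bits. Each cell is defined by linear inequalities, so the encoder is convex.

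*Quantization error.* Write
$$
c=\omega\frac z{\|z\|}+\sqrt{1-\omega^2}\,\xi .
$$
By rotation invariance, $\omega$ is independent of $(\Phi,s,n)$. Given all four, $\xi$ is uniform on the unit sphere of $z^\perp$.

Put $w=\mathbb E\omega^2$ and $\kappa=\omega^2/w$. By (F2), $\omega^2\ge1-4^{-B}$, so $\kappa$ lies between two positive constants. The variable $\omega$ is a 1-Lipschitz function of a uniform point of the sphere in $\mathbb R^M$. The spherical Poincaré inequality gives $\operatorname{Var}\kappa=O(1/M)$. Define
$$
\tilde z:=\frac{\langle c,z\rangle}w\,c=\kappa\Phi s+\kappa\Phi n+\frac{\omega\sqrt{1-\omega^2}}w\|z\|\,\xi . \tag{12}
$$
Let $P$ project onto the range of $\Phi_\Omega$. Since $n$ and $\xi$ are conditionally centered, the cross terms vanish and
$$
\begin{aligned}
\mathbb E\|P(\tilde z-\Phi s)\|^2
&\le\rho N\operatorname{Var}\kappa+\frac{KN}M\mathbb E\kappa^2+\frac{1-w}w\cdot\frac{K(1+\rho)N}{M-1}\\
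&\le(1+o(1))\frac{KN}M\left(1+\frac{1+\rho}{4^B-1}\right).
\end{aligned}\tag{13}
$$

*A good event.* Standard Gaussian, spherical and random-projection concentration bounds [21], with a union bound over $j$, give an event $\mathcal G$ of probability $1-O(N^{-6})$ on which:

- $\|s\|^2$ and $\|z\|^2$ are $O(N)$;
- all $\|\phi_j\|\le2$, and the singular values of $\Phi_\Omega$ are $1+o(1)$;
- for every $j$, the quantities $\langle\phi_j,\Phi s\rangle-s_j$, $\langle\phi_j,\Phi n\rangle$ and $\|z\|\langle\phi_j,\xi\rangle$ are $O(\sqrt{N\ln N/M})$.

The decoder forms $\hat z=\tau c/w$. On $\mathcal G$ we have $\|\hat z-\tilde z\|\le1/w$. By (12), for a suitable constant $C$ and every $j$,
$$
|\langle\phi_j,\hat z\rangle-\kappa s_j|\le\lambda:=C\sqrt{N\ln N/M}.
$$

*Decoder.* Let $\hat\Omega=\{j:|\langle\phi_j,\hat z\rangle|>\lambda\}$, and let $\hat s$ be the least squares fit to $\hat z$ supported on $\hat\Omega$. On $\mathcal G$ we have $\hat\Omega\subseteq\Omega$, and every missed coefficient satisfies $|s_j|\le2\lambda/\kappa$. The density of a nonzero coefficient is at most $1/\sigma_x$, so
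$$
\mathbb E\big[\|s_{\Omega\setminus\hat\Omega}\|^21_{\mathcal G}\big]=O\!\left(\frac{K\lambda^3}{\sigma_x}\right)=O\!\left(\frac{KN}M\sqrt{\frac{K\ln^3N}M}\right)=o\!\left(\frac{KN}M\right).
$$
Let $\hat P$ project onto the range of $\Phi_{\hat\Omega}$. On $\mathcal G$,
$$
\|\Phi(\hat s-s)\|^2=\|\hat P(\hat z-\Phi s)\|^2+\|(I-\hat P)\Phi s\|^2\le\|P(\hat z-\Phi s)\|^2+\|\Phi s_{\Omega\setminus\hat\Omega}\|^2 .
$$
The rounding error $1/w$ is negligible because $KN/M\to\infty$. The singular value bounds and (13) therefore give the claimed MSE on $\mathcal G$.

Finally, project $\hat s$ onto the ball of radius $N$. This does not increase the error on $\mathcal G$, and it makes the contribution of $\mathcal G^c$ equal to $o(1)$. $\square$

To finish (b), pass to a subsequence along which $\beta\to\beta_0\in[0,\infty)$. Fix $B>\beta_0$ and $\epsilon\in(0,1)$, and apply Lemma 3 with $M=\lfloor(1-\epsilon)\mathfrak B/B\rfloor$. For large $N$ we have $M\le N$ and the budget is met. Thus
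$$
\limsup\frac{\beta\,\mathrm{MSE}^*}{K\sigma_n^2}\le\frac{\varphi(B)}{1-\epsilon},\qquad\varphi(B):=B\left(1+\frac{1+\rho}{4^B-1}\right).
$$
The function $\varphi$ extends continuously to $B=0$ with a positive value. Hence $\beta\Lambda(\beta,\rho)\to\inf_{B>\beta_0}\varphi(B)>0$. Optimizing over $B$ and letting $\epsilon\to0$ completes the proof. $\square$

## Appendix C: Proof of Theorem 3

Put $\alpha=\beta/B^*$, $q=1/(4^{B^*}-1)$ and $h(t)=1/(t+q)$. We first show that the eigenvalues of $A$ concentrate on $\{0,h(t)\}$ for $t<1$. We then pass to $t=1$.

Let $(t+q_N)/\alpha_N$ be the tangent to $\mathcal E_N$ at $t_0$. The objective in (3) is strictly convex and tends to infinity. So (9) forces $\beta/\alpha_N\to B^*$. Hence $\alpha_N\to\alpha$ and $q_N=\alpha_N\mathcal E_N(t_0)-t_0\to q$.

By concavity and (5),
$$
m_1(t)\ge\frac{\alpha_N}{t+q_N},\qquad\int_0^1m_1\le\beta\ln4=\int_0^1\alpha h .
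$$
It follows that $m_1\to\alpha h$ in $L^1(0,1)$. By Lemma 1 the functions $m_1$ are convex. They therefore converge locally uniformly together with their first derivatives, which gives $m_2\to\alpha h^2$. For $0<a<b<1$, Lemma 1 also gives
$$
\int_a^bm_3\le\frac{m_2(a)-m_2(b)}2\longrightarrow\int_a^b\alpha h^3 .
$$
Consequently the nonnegative function
$$
D_N(t):=\tfrac1N\mathbb E\operatorname{tr}\big[A(A-hI)^2\big]=m_3-2hm_2+h^2m_1
$$
satisfies $\int_a^bD_N\to0$.

To reach $t=1$ we need a derivative bound that is uniform in $N$. Condition on $(x,y)$, and let $\zeta=v-\mathbb Ev$ and $S_j=\mathbb E[\zeta_j\zeta\zeta^T]$. By Cauchy–Schwarz and (F1),
$$
\|S_j\|_F^2=\mathbb E[\zeta_j\,\zeta^TS_j\zeta]\le\sqrt{t\operatorname{Var}(\zeta^TS_j\zeta)}\le\sqrt{4t^2\,\mathbb E\|S_j\zeta\|^2}\le2t^{3/2}\|S_j\|_F .
$$
Since $\partial_jA=-S_j/t^3$, we get $\|\nabla A\|^2\le4N/t^3$. By Lemma 1, the functions $m_1,m_2,m_3$ are Lipschitz on $[1/2,1]$ with absolute constants. Hence $D_N(1)\to0$ and $m_1(1)\to\alpha h(1)$.

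At $t=1$, (8) reads $A=I-\operatorname{Cov}(v\mid y)$, with eigenvalues in $[0,1]$. Any subsequential limit of the law of a uniformly chosen eigenvalue of $A$ is supported on $\{0,h(1)\}$, because $D_N(1)\to0$. Its mean is $\alpha h(1)$, so it gives mass $\alpha$ to $h(1)=1-4^{-B^*}$. $\square$

## Appendix D: Proof of Theorem 4

Put $b=\beta\ln4$, $\ell=\ln(1+\rho)=-\ln t$ and $L=\ln(1+R)$. Then
$$
b\Lambda=\min_{r\ge b}\left(r+\frac{re^\ell}{e^r-1}\right).
$$
The first term is at least $\ell$ when $r\ge\ell$. The second is at least $\ell$ when $r\le\ell$, because $r/(e^r-1)$ is decreasing. Thus $b\Lambda\ge\ell$. Taking $r=\ell+\ln\ell$ shows that $b\Lambda\sim\ell$ as $\ell\to\infty$.

*Lower bound.* Suppose $\mathcal E(t)\le\Gamma\,t\Lambda$ for all $\rho\le R$. By (5),
$$
b\ge\int_{e^{-L}}^1\frac{dt}{\mathcal E(t)}\ge\frac1\Gamma\int_0^L\frac{d\ell}\Lambda=(1+o(1))\frac{b\ln L}\Gamma .
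$$
Hence $\Gamma\ge(1-o(1))\ln\ln R$.

*Upper bound.* Fix $\epsilon\in(0,1)$ and let $r_i=(1+\epsilon)^i$. Let $k$ be the least index with $r_k\ge L\ln L$, so that $k\sim\ln L/\ln(1+\epsilon)$. Apply Lemma 2 with the blocks
$$
B_i=\frac{r_i}{\ln4},\qquad\alpha_i=\frac{(1-\epsilon)b}{(k+1)r_i}\qquad(0\le i\le k),
$$
and one further block $(\alpha,B)=(\epsilon/2,2\beta)$. The total rate is $\beta$. For large $L$ the block fractions sum to at most one. We take $N$ large depending on $L$.

Choose $\ell_0\ge1$ such that $e^\ell/(e^{(1+\epsilon)\ell}-1)\le\epsilon$ for all $\ell\ge\ell_0$. For $\ell\le\ell_0$, the further block alone bounds $\mathcal E/(t\Lambda)$ by a constant depending only on $\epsilon$ and $\beta$.

For $\ell_0\le\ell\le L$, keep only the blocks with $r_i\ge(1+\epsilon)\ell$. The first of these has $r_i\le(1+\epsilon)^2\ell$. Summing the geometric series gives, uniformly in $\ell$,
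$$
\frac t{\mathcal E(t)}\ge\frac{1-o(1)}{1+\epsilon}\sum_{r_i\ge(1+\epsilon)\ell}\alpha_i\ \ge\ (1-o(1))\frac{(1-\epsilon)\,b}{(1+\epsilon)^2\,\epsilon k\,\ell}.
$$
Since $b\Lambda\ge\ell$, we conclude that
$$
\sup_{\rho\le R}\frac{\mathcal E(t)}{t\Lambda}\le(1+o(1))\,\frac{(1+\epsilon)^2}{1-\epsilon}\cdot\frac\epsilon{\ln(1+\epsilon)}\,\ln L .
$$
Letting $\epsilon\to0$ completes the proof. $\square$

## References

[1] J. N. Laska and R. G. Baraniuk, "Regime change: Bit-depth versus measurement-rate in compressive sensing," arXiv:1110.3450.

[2] P. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inform. Theory*, 2012.

[3] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.

[4] A. D. Wyner, "Random packings and coverings of the unit $n$-sphere," *Bell Syst. Tech. J.*, 1967.

[5] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

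[6] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," arXiv:1104.3833.

[7] M. Davenport, J. Laska, J. Treichler, and R. Baraniuk, "The pros and cons of compressive sensing for wideband signal acquisition: Noise folding vs. dynamic range," arXiv:1104.4842.

[8] M. Slawski and P. Li, "Linear signal recovery from $b$-bit-quantized linear measurements: Precise analysis of the trade-off between bit depth and number of measurements," arXiv:1607.02649.

[9] P. Boufounos, L. Jacques, F. Krahmer, and R. Saab, "Quantization and compressive sensing," arXiv:1405.1194.

[10] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[11] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," arXiv:2001.03243.

[12] Y. Zhu and J. Lafferty, "Quantized estimation of Gaussian sequence models in Euclidean balls," arXiv:1409.6833.

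[13] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, 1976; Part II by A. D. Wyner, *Information and Control*, 1978.

[14] D. Muresan and M. Effros, "Quantization as histogram segmentation: Optimal scalar quantizer design in network systems," *IEEE Trans. Inform. Theory*, 2008.

[15] T. Weissman and A. El Gamal, "Source coding with limited-look-ahead side information at the decoder," *IEEE Trans. Inform. Theory*, 2006.

[16] G. Toscani, "A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI," arXiv:1410.2722.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, 2005.

[18] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

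[19] Y. Chen, "An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture," *Geom. Funct. Anal.*, 2021.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
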